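\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Pinning a Network Before the Gain Is Known:\\
The Worst-Case Loss and the Value of Spare Pins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pinned nodes of a network are fixed at installation, whereas the pinning
gain can be retuned later. For connected undirected networks whose pinned nodes
share one gain, we ask how well a single set of $m+k$ nodes can compete, at
every gain, with the best $m\ge2$ nodes for that gain. Performance is measured
by the smallest eigenvalue of the pinned Laplacian. For $k=0$, the worst-case
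loss factor is exactly $(m+\sqrt{m^2+4})/2$. For every $k$, it is within
absolute constant factors of the root $Q$ of $Q\ln Q=m\ln m/(k+1)$. With $2m$
pins it is $(1+o(1))\ln m/\ln\ln m$, and $\Theta(m\log m)$ pins are necessary
and sufficient to guarantee any fixed loss factor above one. The guarantees do
not depend on the size or the weights of the network. When $k$ is at least a
fixed fraction of $m$, an algorithm of polynomial complexity attains the
optimal worst-case order.
\end{abstract}

\section{Introduction}

In pinning control, a few nodes receive a reference signal and the coupling
carries it to the others. Secondary voltage control of an islanded microgrid is
a typical application \cite{MTJB}. Two decisions are involved. Choosing the
pinned nodes means installing equipment, and is hard to reverse. The pinning
gain and the coupling strength are controller settings, and are easy to change.
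One would therefore like a pinning set that remains good for all settings.

Manaffam, Talebi, Jain and Behal \cite{MTJB} bound the smallest eigenvalue of
the pinned Laplacian at a finite common gain, and select nodes by a score built
from their bounds. The score depends on the gain, and their comparison with the
optimal set is made at one value of it. The effect of the gain on pinning is
studied numerically in \cite{Sorrentino}, and individual gains are optimized
through a linear matrix inequality in \cite{Zhou}. Much of the work on node
selection takes the gain to be infinite, which leads to the grounded Laplacian.
Its smallest eigenvalue is bounded in \cite{Pirani,LiuXu}, and in \cite{Wang}
maximizing it is shown to be NP-hard and a greedy heuristic is given. In a
mean-field model, the optimal set can change abruptly with the number of pins
\cite{LiuFan}. We know of no earlier result comparing one pinning set with the
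optimal sets for all gains. Questions of this type are studied in network
design and facility location as simultaneous approximation
\cite{GoelEstrin,Gupta}, and we borrow from that literature the device of
placing the unknown parameter on a geometric scale.

In this paper, we study the worst-case factor $R(m,k)$ lost by the best fixed
set of $m+k$ nodes against $m$ nodes that may be chosen anew for each gain. The
network is connected and undirected, the gain is common to all pins, and
$m\ge2$. The contributions are: \textit{(a)} the exact value of $R(m,0)$;
\textit{(b)} the order of $R(m,k)$ for all $m$ and $k$, with the leading
constant whenever $R(m,k)$ tends to infinity and is $m^{o(1)}$; and
\textit{(c)} a polynomial algorithm attaining this order when
$k\ge\varepsilon m$ for a fixed $\varepsilon>0$. In particular, no constant
multiple of $m$ pins guarantees a bounded loss, although doubling the pins
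lowers the loss from about $m$ to about $\ln m/\ln\ln m$. The main tool is a
thinning lemma. Once a set that is good at infinite gain has been pinned, any
other pinning set can be replaced by a small part of itself, at a controlled
cost that does not depend on the size of the network.

Section II sets up the problem. Section III states the main theorems and proves
their upper bounds, and Section IV gives the algorithm. Section V constructs
the networks that prove the lower bounds, and Section VI lists what remains
open.

\section{Preliminaries, Network Model, and Problem}

\subsection{Preliminaries}

The network has $N$ nodes, link weights $a_{ij}$ and Laplacian $L$. For
$f\in\mathbb R^N$ and a node set $P$, let
\[
\E(f)=f^TLf=\sum_{i<j}a_{ij}(f_i-f_j)^2,\qquad
\|f\|_P^2=f^TZ_Pf=\sum_{i\in P}f_i^2,
\]
where $Z_P$ is the diagonal indicator matrix of $P$. We call $\E(f)$ the energy
of $f$. The following lemma is the rounding argument of Beck and Fiala
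\cite{BF}, with a cardinality constraint added.

\begin{lemma}\label{lem:round}
Let $b_{st}\ge0$ for $s\in S$, $t\in T$, with $\sum_sb_{st}\le U$ for every
$t$, where $U>0$. Let $y\in[0,1]^T$. One can find in polynomial time a set
$A\subseteq T$ with $|A|\le\sum_ty_t$ and
\[
\sum_{t\in T}b_{st}y_t\le\sum_{t\in A}b_{st}+2U\qquad\text{for all }s\in S.
\]
\end{lemma}

\begin{proof}
Let $F$ be the set of fractional coordinates of the current $y$, and call $s$
active if $\sum_{t\in F}b_{st}>2U$. While $|F|\ge2$, fewer than $|F|/2$ rows
are active. Preserving $\sum_ty_t$ and the active sums $\sum_tb_{st}y_t$ thus
imposes fewer than $|F|$ equations on the coordinates in $F$. Move along a
nonzero solution until another coordinate reaches $0$ or $1$. When $|F|\le1$,
no row is active, and we round down. Let $A$ be the support of the result. A
row sum changes only after the row has become inactive, and then by at most
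$2U$.
\end{proof}

\subsection{Network Model}

\begin{assumption}
The network is connected, $a_{ij}=a_{ji}\ge0$, and all pinned nodes use the
same gain $g>0$.
\end{assumption}

This assumption is in force throughout. With coupling strength $c$ and a
nonempty pinning set $P$, the voltage errors in \cite{MTJB} obey
$\dot e=-(cL+gZ_P)e$. The same matrix enters the stability condition given
there for identical nonlinear nodes. Since $cL+gZ_P=c(L+(g/c)Z_P)$, comparisons
between pinning sets depend only on $g/c$, and we take $c=1$. It is convenient
to work with the time constant
\begin{equation}\label{eq:tau}
\tau(P,g)=\frac1{\lambda_{\min}(L+gZ_P)}
=\max\{\|f\|^2:\ \E(f)+g\|f\|_P^2\le1\}.
\end{equation}
It does not increase when $g$ or $P$ grows. Its limit $\tau(P,\infty)$ is the
maximum of $\|f\|^2$ subject to $\E(f)\le1$ and $f=0$ on $P$. The product
$g\tau(P,g)=1/\lambda_{\min}(L/g+Z_P)$ is nondecreasing in $g$ and tends to
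$N/|P|$ as $g\to0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|f\|\le\sqrt{\theta\E(f)}+\sqrt U\,\|f\|_P\ \text{ for all }f
\quad\Longrightarrow\quad
\tau(P,g)\le\theta+U/g\ \text{ for all }g.
\end{equation}

\subsection{Problem Formulation}

Fix $m$ with $2\le m<N$, and put
\[
\tau^\star(g)=\min_{|P|=m}\tau(P,g),\qquad
\tau_\infty=\tau^\star(\infty)>0,\qquad
U^\star(g)=g\tau^\star(g).
\]
Then $\tau^\star$ is nonincreasing, and $U^\star$ is continuous and
nondecreasing, with limits $N/m$ at $0$ and $\infty$ at $\infty$. The
\emph{loss} of a set $P$ of any size is
\[
\rho(P)=\sup_{g>0}\frac{\tau(P,g)}{\tau^\star(g)}.
\]
Including $g=\infty$ does not change the supremum. Our object is
\[
R(m,k)=\sup_{\text{networks}}\ \min_{|P|\le m+k}\rho(P),
\]
where $k\ge0$ is the number of \emph{spare pins} and the supremum is over all
sizes $N>m$ and all weights. Let $Q=Q(m,k)\in(1,m]$ be the root of
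\begin{equation}\label{eq:Q}
Q\ln Q=\frac{m\ln m}{k+1}.
\end{equation}

\section{Main Results}

We first describe a pinning set by two numbers, one accounting for the links
and one for the gain. We then treat $k=0$, followed by general $k$.

\subsection{Assigning Nodes to Pins}

An \emph{assignment} to $P$ is an array $\pi_{ip}\ge0$, indexed by nodes $i$
and pins $p\in P$, with $\sum_p\pi_{ip}=1$ for every $i$. The \emph{load} of
$p$ is $u_p=\sum_i\pi_{ip}$, so the loads sum to $N$. We call $\pi$ a
\emph{$(\theta,U)$-assignment} if all loads are at most $U$ and
\[
\sum_{i,p}\pi_{ip}(f_i-f_p)^2\le\theta\,\E(f)\qquad\text{for all }f.
\]
In that case, the triangle inequality with weights $\pi_{ip}$ gives
\begin{equation}\label{eq:tri}
\Big|\,\|f\|-\Big(\sum_pu_pf_p^2\Big)^{1/2}\Big|\le\sqrt{\theta\E(f)}.
\end{equation}
The next proof uses the weighted path method \cite{DS,Kahale}, with the paths
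and their weights taken from an eigenvector.

\begin{lemma}\label{lem:assign}
Let $P$ be a nonempty set of nodes.
\begin{enumerate}
\item If $P$ has a $(\theta,U)$-assignment, then $\tau(P,g)\le\theta+U/g$ for
all $g$.
\item For every finite $g$, $P$ has a $(\tau(P,g),\,g\tau(P,g))$-assignment. It
also has a $(\tau(P,\infty),N)$-assignment.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:tri} and \eqref{eq:cs}. For the
second, let $\mu=1/\tau(P,g)$. By the Perron--Frobenius theorem,
$(L+gZ_P)\phi=\mu\phi$ for a positive vector $\phi$. Send the current
$a_{ij}(\phi_i-\phi_j)$ from $i$ to $j$ whenever it is positive. Inject
$\mu\phi_i$ at every node $i$, and withdraw $g\phi_p$ at every pin $p$. The
eigenvalue equation says that current is conserved. The flow is acyclic, so it
decomposes into paths $\gamma$, possibly without links, carrying currents
$I_\gamma>0$. The paths starting at $i$ carry $\mu\phi_i$ in total, and those
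ending at $p$ carry $g\phi_p$. Hence
\[
\pi_{ip}=\sum_{\gamma:\,i\to p}\frac{I_\gamma}{\mu\phi_i}
\]
is an assignment. Since $\phi_i\ge\phi_p$ for every path from $i$ to $p$, its
loads are at most $g/\mu$. Along such a path, Cauchy--Schwarz gives
\[
(f_i-f_p)^2\le\phi_i\sum_{(v,w)\in\gamma}\frac{(f_v-f_w)^2}{\phi_v-\phi_w}.
\]
Multiply by $I_\gamma/(\mu\phi_i)$ and sum over all paths. The paths through
$(v,w)$ carry $a_{vw}(\phi_v-\phi_w)$ in total, so the sum is at most
$\E(f)/\mu$. For the last claim, let $g\to\infty$ along a sequence on which the
assignments converge.
\end{proof}

In particular, a set $S$ of $m$ nodes that is optimal at infinite gain
satisfies
\begin{equation}\label{eq:base}
\frac{\tau(S,g)}{\tau^\star(g)}\le
\frac{\tau_\infty}{\tau^\star(g)}+\frac N{U^\star(g)}.
\end{equation}

\subsection{Pinning Without Spares}

\begin{theorem}\label{thm:exact}
For every $m\ge2$,
\[
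R(m,0)=\kappa:=\frac{m+\sqrt{m^2+4}}2.
\]
The value is the same if only unweighted trees are allowed.
\end{theorem}

\begin{proof}
\textbf{Part A (upper bound):} Note that $\kappa=m+1/\kappa$. Suppose first
that some gain $h$ satisfies $\tau^\star(h)\le\kappa\tau_\infty$ and
$U^\star(h)\le\kappa N/m$, and let $T$ be optimal at $h$. For $g\ge h$ we have
$\tau(T,g)\le\tau^\star(h)\le\kappa\tau^\star(g)$. For $g\le h$ we have
$g\tau(T,g)\le U^\star(h)\le\kappa U^\star(g)$. Thus $\rho(T)\le\kappa$.

Otherwise, one of the two inequalities fails at every gain. The right side of
\eqref{eq:base} is then always at most
$\max\{1/\kappa+m,\ 1+m/\kappa\}=\kappa$, so $\rho(S)\le\kappa$.

\textbf{Part B (lower bound):} This is Proposition~\ref{prop:tree} in
Section~V.
\end{proof}

\begin{remark}
The growth with $m$ is caused by the common gain. If the total gain $mg$ could
be split among the nodes of $S$ in proportion to their loads, then
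\eqref{eq:tri} would bound the time constant by
$\tau_\infty+N/(mg)\le2\tau^\star(g)$.
\end{remark}

\subsection{Pinning With Spares}

The next lemma shrinks a pinning set $T$ with the help of a base set $S$. The
term due to the links grows by a factor of order $q$, but the term due to the
gain grows only by a factor $3$.

\begin{lemma}[Thinning]\label{lem:thin}
Let $S$ have a $(\theta_0,N)$-assignment, let $T$ have a
$(\theta,U)$-assignment, and let $q\ge1$. From these assignments one can find
in polynomial time a set $A\subseteq T$ with $|A|\le|T|/q+N/U$ such that, for
all $g$,
\begin{equation}\label{eq:thin}
\tau(S\cup A,g)\le
\Big(\sqrt{\theta_0}+\sqrt q\,\big(\sqrt{\theta_0}+\sqrt\theta\,\big)\Big)^2
+\frac{3U}g.
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma$ and $\pi$ be the assignments to $S$ and $T$, with loads $w_s$ and
$u_t$. Put $w_{st}=\sum_i\sigma_{is}\pi_{it}$, so that $\sum_tw_{st}=w_s$ and
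$\sum_sw_{st}=u_t$. The triangle inequality with weights
$\sigma_{is}\pi_{it}$ gives
\begin{equation}\label{eq:couple}
\Big(\sum_{s,t}w_{st}(f_s-f_t)^2\Big)^{1/2}
\le\big(\sqrt{\theta_0}+\sqrt\theta\,\big)\sqrt{\E(f)}.
\end{equation}
Set $y_t=\max\{1/q,\,u_t/U\}\le1$ and $b_{st}=w_{st}/y_t$. Then
\[
b_{st}\le qw_{st},\qquad \sum_sb_{st}\le U,\qquad
\sum_tb_{st}y_t=w_s,\qquad \sum_ty_t\le\frac{|T|}q+\frac NU.
\]
Lemma~\ref{lem:round} gives a set $A$ of the required size with
$w_s\le\sum_{t\in A}b_{st}+2U$ for every $s$. Therefore
\begin{align*}
\Big(\sum_sw_sf_s^2\Big)^{1/2}
&\le\Big(\sum_s\sum_{t\in A}b_{st}f_s^2+2U\|f\|_S^2\Big)^{1/2}\\
&\le\Big(\sum_s\sum_{t\in A}b_{st}(f_s-f_t)^2\Big)^{1/2}
+\Big(\sum_s\sum_{t\in A}b_{st}f_t^2+2U\|f\|_S^2\Big)^{1/2}\\
&\le\sqrt q\,\big(\sqrt{\theta_0}+\sqrt\theta\,\big)\sqrt{\E(f)}
+\sqrt{3U}\,\|f\|_{S\cup A},
\end{align*}
where the last line uses \eqref{eq:couple}. Now apply \eqref{eq:tri} to
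$\sigma$, and then \eqref{eq:cs}.
\end{proof}

\begin{theorem}\label{thm:main}
For all $m\ge2$ and $k\ge0$, with $Q$ as in \eqref{eq:Q},
\[
Q/13\le R(m,k)\le24\,Q.
\]
Along any sequence of pairs $(m,k)$ with $Q\to\infty$ and $\ln Q=o(\ln m)$,
\[
R(m,k)=(1+o(1))\,Q.
\]
Both statements remain true if only unweighted simple graphs are allowed, or if
only weighted trees are allowed.
\end{theorem}

\begin{proof}
\textbf{Part A (upper bound):} Let $S$ be optimal at infinite gain. For a
parameter $r>1$, put $J=\lceil\log_rm\rceil-1$ and $U_j=r^jN/m$. Let $g_0=0$.
For $1\le j\le J$, choose $g_j$ with $U^\star(g_j)=U_j$, let $T_j$ be optimal
at $g_j$, and put $\theta_j=\tau^\star(g_j)$. By Lemma~\ref{lem:assign}, $S$
has a $(\tau_\infty,N)$-assignment and $T_j$ has a
$(\theta_j,U_j)$-assignment. Monotonicity gives
\begin{equation}\label{eq:scale}
\tau_\infty\le\theta_j\le\tau^\star(g)\quad(g\le g_j),\qquad
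U_j/g\le r\tau^\star(g)\quad(g>g_{j-1}).
\end{equation}
For $g>g_J$ we have $U^\star(g)\ge U_J\ge N/r$, so \eqref{eq:base} gives
$\tau(S,g)\le(1+r)\tau^\star(g)$.

Take $q=r=2Q$. Thin each $T_j$ to $A_j$ by Lemma~\ref{lem:thin}, and let
$P=S\cup A_1\cup\dots\cup A_J$. For $g_{j-1}<g\le g_j$, \eqref{eq:thin} and
\eqref{eq:scale} give $\tau(P,g)\le(9q+3r)\tau^\star(g)$. Hence
$\rho(P)\le24Q$. The number of spare pins is at most
\[
\sum_{j=1}^J\Big(\frac mq+\frac m{r^j}\Big)\le\frac{mJ}Q
<\frac{m\ln m}{Q\ln Q}=k+1.
\]

\textbf{Part B (asymptotic upper bound):} Fix $K>1$, and repeat the
construction with $q=(1+1/K)Q$ and $r=q/K$. We may assume $q\ge9K$. As long as
$\theta_j>K\tau_\infty$, thin $T_j$ with parameter $q$. For
$g_{j-1}<g\le g_j$ this gives
\[
\tau(S\cup A_j,g)\le\big(q(1+2/\sqrt K)^2+3r\big)\tau^\star(g).
\]
At the first index $j$ with $\theta_j\le K\tau_\infty$, if there is one, thin
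$T_j$ with parameter $q/(9K)$ and stop. The squared term in \eqref{eq:thin} is
then at most $q\tau_\infty$, so $\tau(S\cup A_j,g)\le(q+3r)\tau^\star(g)$ for
all $g>g_{j-1}$. Since $\ln r\sim\ln Q$ and $\ln m/\ln Q\to\infty$, the number
of spare pins is at most
\[
\frac mq(\log_rm+9K)+\frac m{r-1}=(1+o(1))\frac{k+1}{1+1/K},
\]
which is eventually less than $k+1$. Thus
\[
\limsup\frac{R(m,k)}Q\le
\Big(1+\frac1K\Big)\Big(\Big(1+\frac2{\sqrt K}\Big)^2+\frac3K\Big),
\]
and we let $K\to\infty$.

\textbf{Part C (lower bounds):} On an unweighted star with more than $m+k$
leaves, $\tau_\infty\le1$. Every set $P$ of at most $m+k$ nodes misses a leaf,
so $\tau(P,\infty)\ge1$. Hence $R(m,k)\ge1$, which suffices when $Q<12$.
Proposition~\ref{prop:blocks} in Section~V shows, in each of the two restricted
classes, that
\begin{equation}\label{eq:lower}
\frac1{R(m,k)}\le\frac1r+\frac{\lfloor k/J\rfloor}{m-3Jr^J}
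\end{equation}
for all integers $r\ge2$ and $J\ge1$ with $3Jr^J<m$.

For $Q\ge12$, take $r=\lfloor Q/6\rfloor\ge Q/9$ and
$J=\lfloor\ln m/\ln Q\rfloor\ge\ln m/(2\ln Q)$. Then
$3Jr^J\le3Jm/6^J\le m/2$, and $k/J\le2m/Q$ by \eqref{eq:Q}. So
$1/R(m,k)\le9/Q+4/Q$.

In the asymptotic regime, fix $K>1$ and take $r=\lceil KQ\rceil$ and
$J=\lfloor\ln m/\ln(2r)\rfloor$. Then $J\sim\ln m/\ln Q\to\infty$ and
$3Jr^J\le3Jm/2^J=o(m)$. Thus $Q/R(m,k)\le1/K+1+o(1)$, and again we let
$K\to\infty$.
\end{proof}

\begin{corollary}
Fix $\varepsilon>0$ and $\alpha>1$, and let $m\to\infty$. Then
\[
R(m,\lfloor\varepsilon m\rfloor)
=\frac{1+o(1)}\varepsilon\cdot\frac{\ln m}{\ln\ln m},
\]
and the least $k$ with $R(m,k)\le\alpha$ is $\Theta(m\log m)$, with constants
depending on $\alpha$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and
$Q\ln Q\sim\varepsilon^{-1}\ln m$. If $R(m,k)\le\alpha$, then $Q\le13\alpha$,
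so $k+1\ge m\ln m/(13\alpha\ln(13\alpha))$. Conversely, take $r=\alpha$ in
Part~A, continue the scale until $U_J\ge N/(\alpha-1)$, and pin $S$ and all the
sets $T_j$ without thinning. This uses $O(m\log m)$ pins. For
$g_{j-1}<g\le g_j$ we have $g\tau(T_j,g)\le U_j\le\alpha U^\star(g)$. For
$g>g_J$, the right side of \eqref{eq:base} is at most $\alpha$.
\end{proof}

\section{Algorithm for Pinning at All Gains}

The construction above uses optimal sets, which are NP-hard to find
\cite{Wang}. We now replace them with approximate ones. Here \emph{polynomial
complexity} means polynomially many real arithmetic operations, symmetric
eigendecompositions, and semidefinite programs solved to constant accuracy. The
polynomial is in $N$ and $\log(a_{\max}/a_{\min})$, where $a_{\min}$ and
$a_{\max}$ are the extreme positive weights.

\subsection{Algorithm for One Load Level}

This subroutine adapts known tools. The relaxation with a trace constraint and
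the rounding step follow the work of Yalamanchili and Bhaskara on edge
augmentation \cite[Lemma 4.1 and Section 5]{YB}. The step is a form of the
barrier method of \cite{BSS}. We give the proof because we need distinct nodes
and a count close to $m$.

\begin{lemma}\label{lem:level}
Let $U\ge N/m$, let $d$ be an integer with $1\le d\le m$, and put
$C=12(11m/d)^2$. With polynomial complexity, one can find a number $\theta$, a
set $T$ of at most $m+d$ nodes, and a $(C\theta,CU)$-assignment to $T$. Here
$\theta\le2\theta'$ whenever some set of $m$ nodes has a
$(\theta',U)$-assignment.
\end{lemma}

\begin{proof}
\textbf{Part A (relaxation):} For a trial value $\theta$, maximize
$\lambda_{\min}(\theta L+D)$ over diagonal matrices $D$ subject to
\[
0\preceq D\preceq UI,\qquad \tr D\le N,\qquad
\tr\big(D(\theta L+I)^{-1}\big)\le2m.
\]
Suppose that a set of $m$ nodes has a $(\theta,U)$-assignment, and let $D$ hold
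its loads. By \eqref{eq:tri}, $I\preceq2(\theta L+D)$ and
$D\preceq2(\theta L+I)$. As $D$ has rank at most $m$, it is feasible, with
value at least $1/2$. Applying \eqref{eq:tri} to vectors that vanish on the set
also gives $\theta\lambda_{m+1}\ge1$, where $\lambda_{m+1}$ is the $(m+1)$th
smallest eigenvalue of $L$.

Start at $\theta=1/\lambda_{m+1}$, solve the program to accuracy $1/4$, and
double $\theta$ until a feasible $D$ with $\theta L+D\succeq I/4$ is found.
Then $\theta\le2\theta'$. The uniform assignment to any $m$ nodes is an
$(N^2/a_{\min},N/m)$-assignment, so there are $O(\log(Na_{\max}/a_{\min}))$
trials.

\textbf{Part B (rounding):} Put $\eta=d/(11m)$ and $\delta=1/((1+5\eta)m)$.
Starting from $W=\eta D$ and $B=\theta L+W$, we maintain
\begin{equation}\label{eq:inv}
B\succ0,\qquad \tr(WB^{-1})+(\tr W)/U\le1/\delta.
\end{equation}
To check this initially, let $\Pi$ project onto the $m$ lowest eigenvectors of
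$L$. Then $B+\Pi\succeq(\theta L+I)/2$. The matrix
$W^{1/2}(B^{-1}-(B+\Pi)^{-1})W^{1/2}$ has rank at most $m$ and lies between $0$
and $I$. Hence $\tr(WB^{-1})\le m+4\eta m$, while $(\tr W)/U\le\eta m$.

Suppose that \eqref{eq:inv} holds and $W\ne0$. Let $\xi_l$ be the eigenvalues
of $W^{1/2}B^{-1}W^{1/2}$. Since $\delta\sum\xi_l<1$, the matrix
$Y=B-\delta W$ is positive definite, and $W^{1/2}Y^{-1}W^{1/2}$ has eigenvalues
$\zeta_l=\xi_l/(1-\delta\xi_l)$. Put
$\Delta=\sum(\zeta_l-\xi_l)=\delta\sum\xi_l\zeta_l$. By Cauchy--Schwarz and
\eqref{eq:inv},
\[
\sum\zeta_l^2=\sum\xi_l\zeta_l+\delta\sum\xi_l\zeta_l^2
\ge\frac\Delta\delta+\frac{\Delta^2}{\delta\sum\xi_l}
\ge\Delta\Big(\frac1\delta+\Delta\Big)
\ge\Delta\Big(\frac{\tr W}U+\sum\zeta_l\Big).
\]
The two ends equal $\sum_iW_{ii}(Y^{-1}WY^{-1})_{ii}$ and
$\Delta\sum_iW_{ii}(1/U+(Y^{-1})_{ii})$. So some $i$ with $W_{ii}>0$ satisfies
\[
(Y^{-1}WY^{-1})_{ii}\ge\Delta\big(1/U+(Y^{-1})_{ii}\big).
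\]
By the Sherman--Morrison formula, replacing $B$ by $Y+UZ_{\{i\}}$ does not
increase $\tr(WB^{-1})$. Make this replacement, add $i$ to $T$, and set
$W_{ii}=0$. This preserves \eqref{eq:inv}.

Stop after $m+d\ge(1+\eta)/\delta$ steps, or earlier if $W=0$. The diagonal
matrix $B-\theta L$ then has entries at most $2U$ on $T$ and at most
$-\eta^2D_{ii}$ elsewhere. Since $B\succ0$, we get
$\eta^2D\preceq\theta L+3UZ_T$, and so
\[
I\preceq4(\theta L+D)\preceq C(\theta L+UZ_T).
\]
Lemma~\ref{lem:assign} at the gain $U/\theta$ supplies the assignment.
\end{proof}

\subsection{Algorithm to Pin $m+k$ Nodes}

Given a base set $S$ with a $(\theta_0,N)$-assignment, proceed as follows.
\begin{enumerate}
\item Set $q=6Q$ and $P=S$.
\item For $j=1,\dots,\lceil\log_qm\rceil-1$:
\begin{itemize}
\item compute $T_j$ by Lemma~\ref{lem:level} with $U=q^jN/m$ and $d=m$;
\item thin $T_j$ to $A_j$ by Lemma~\ref{lem:thin} with base $S$ and parameter
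$q$, and add $A_j$ to $P$.
\end{itemize}
\end{enumerate}

\begin{theorem}\label{thm:alg}
The following can be done with polynomial complexity.
\begin{enumerate}
\item Given $k\ge0$ and a set $S$ of $m$ nodes with
$\tau(S,\infty)\le\beta\tau_\infty$, add at most $k$ nodes to $S$ so that the
loss is $O(\beta Q)$.
\item Given $k\ge1$, find at most $m+k$ nodes with loss $O((1+m/k)^2Q)$.
\end{enumerate}
For $k\ge\varepsilon m$ with $\varepsilon>0$ fixed, the second bound is
$O(R(m,k))$.
\end{theorem}

\begin{proof}
Each $A_j$ has at most $2m/q+m/q^j\le3m/q$ nodes. The algorithm therefore adds
fewer than $(3m/q)\log_qm\le(k+1)/2$ nodes, that is, at most
$\lfloor k/2\rfloor$. Use the notation of Part~A of the proof of
Theorem~\ref{thm:main}, with $r=q$. By Lemma~\ref{lem:level}, the computed set
$T_j$ has an $(O(\theta_j),O(U_j))$-assignment. Apply \eqref{eq:thin} and
\eqref{eq:scale} for $g\le g_J$, and $\tau(S,g)\le\theta_0+N/g$ for $g>g_J$.
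This gives $\rho(P)=O(q(1+\theta_0/\tau_\infty))$.

For the first claim, compute the assignment of Lemma~\ref{lem:assign} at
$g=N/\tau(S,\infty)$. It has $\theta_0=\tau(S,g)\le2\beta\tau_\infty$. For the
second, obtain $S$ from Lemma~\ref{lem:level} with $U=N$ and
$d=\min\{m,\lceil k/2\rceil\}$. Then $\theta_0=O((1+m/k)^2\tau_\infty)$.
\end{proof}

\section{Case Study: Worst-Case Networks}

In both constructions, good performance at infinite gain ties down almost all
of $m$ pins, while a finite gain needs them elsewhere.

\subsection{A Radial Network Without Spares}

\begin{proposition}\label{prop:tree}
For each $m\ge2$, there is a sequence of unweighted trees on which every set of
at most $m$ nodes has loss at least $\kappa-o(1)$.
\end{proposition}

\begin{proof}
Let $\ell\to\infty$ and $n=\ell^3$. A center $o$ is adjacent to nodes
$v_1,\dots,v_m$, each of which carries $n$ leaves. We call $v_a$ with its
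leaves an \emph{arm}. There are also $m-1$ \emph{tails}. Tail $b$ is a path of
$\ell$ links from $o$ to a node $z_b$, which carries $\lceil\kappa\ell^2\rceil$
leaves.

\textbf{Part A (the optima):} If $\E(f)\le1$ and $f_o=O(1)$, then
\begin{equation}\label{eq:arm}
\|f\|\le\Big(n\sum_af_{v_a}^2
+\lceil\kappa\ell^2\rceil\sum_b(f_{z_b}-f_o)^2\Big)^{1/2}+O(\ell).
\end{equation}
Indeed, giving each leaf the value of its neighbor changes $f$ by at most $1$
in norm. Subtracting $f_o$ on the tail leaves changes it by $O(\ell)$. The
$O(\ell)$ other nodes have values $O(\sqrt\ell)$.

Pin $o$ and all $z_b$ at infinite gain. The second sum in \eqref{eq:arm}
vanishes and the first is at most $1$, so $\tau_\infty\le(1+o(1))n$. Next, pin
all $v_a$ at the gain $1/\kappa$. The constraint in \eqref{eq:tau} becomes
$\sum_af_{v_a}^2+\kappa\E(f)\le\kappa$, which forces $f_o=O(1)$. Since
$\sum_b(f_{z_b}-f_o)^2\le\ell\E(f)$, \eqref{eq:arm} gives
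$\tau^\star(1/\kappa)\le(1+o(1))\kappa n$.

\textbf{Part B (a fixed set):} Let $|P|\le m$ and
$\ell'=\lfloor\sqrt\ell\rfloor$. The \emph{far part} of a tail consists of its
nodes at distance at least $\ell'$ from $o$. Suppose that $P$ misses the far
part of tail $b$. Let $f$ rise linearly along this tail from $0$ at distance
$\ell'$ to $1$ at $z_b$, equal $1$ on the leaves of $z_b$, and vanish
elsewhere. Then $\tau(P,\infty)\ge\kappa\ell^2(\ell-\ell')$, so
$\rho(P)\ge\kappa-o(1)$.

Otherwise, at most one pin lies outside the far parts. Define $f$ on the center
and the arms as follows.
\begin{itemize}
\item If no arm contains a pin, put $f_o=m\kappa$, and $f=m\kappa+1$ on all
arms.
\item If an arm contains a pin, put $f=m\kappa$ on that arm,
$f_o=m\kappa+m-1$, and $f=m\kappa+m$ on the other arms.
\end{itemize}
On each tail, let $f$ fall linearly to zero over the first $\ell'$ links and
vanish beyond them. The tails contribute energy $o(1)$. The remaining energy is
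$m$ in the first case and $m(m-1)$ in the second, and
$\|f\|_P^2/\kappa\le m^2\kappa$. In both cases,
\[
\E(f)+\|f\|_P^2/\kappa\le\Sigma+o(1),\qquad
\Sigma:=\sum_af_{v_a}\ge m(m\kappa+1)=m\kappa^2,
\]
where we used $m\ge2$. Since $\|f\|^2\ge n\Sigma^2/m$, we obtain
$\tau(P,1/\kappa)\ge(1-o(1))\kappa^2n$. Again $\rho(P)\ge\kappa-o(1)$.
\end{proof}

\subsection{A Network With Many Gain Scales}

The next network has $J$ blocks of about equal size. For each block there is a
gain at which that block needs most of the pins and the others need few.

\begin{proposition}\label{prop:blocks}
Let $r\ge2$ and $J\ge1$ be integers with $m':=m-3Jr^J>0$. Then
\eqref{eq:lower} holds, even if only unweighted simple graphs, or only weighted
trees, are allowed.
\end{proposition}

\begin{proof}
For an integer $c\ge1$, a \emph{$c$-petal} at a node $s$ consists of $2c-1$ new
nodes that form an unweighted clique together with $s$. For the version with
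trees, it is instead one leaf joined to $s$ with weight $c$. Both versions have
the following properties.
\begin{enumerate}
\item[(i)] The energy on the links of the petal is at least
$\sum_v(f_v-f_s)^2$, summed over its nodes $v$. It is also at least
$c(f_v-f_s)^2$ for each such $v$.
\item[(ii)] Given $p$ nodes of the petal, some $f$ with $f_s=1$ vanishes on
them and has energy at most $cp$ on the petal.
\end{enumerate}
For the clique, the second bound in (i) holds because the effective resistance
between two of its nodes is $1/c$. For (ii), give the other petal nodes the
value $1/(p+1)$; the energy is $2cp/(p+1)\le cp$.

\textbf{Part A (construction):} Put $h_j=r^{J-j}$ for $1\le j\le J$, and
$H=\sum_jh_j<r^J$. Let $M$ be the largest multiple of $r^J$ with
$M\le m-(2J-1)r^J$. Then $M-rh_j\ge m'$ for every $j$. Starting from a large
integer $c_1$, define
\[
g_j=c_j\,\frac{M-rh_j}{rh_j},\qquad c_{j+1}=\lceil\max\{c_j,g_j\}\rceil.
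\]
These choices give
\begin{equation}\label{eq:Lambda}
\Lambda_j:=rh_jg_j=M\,\frac{g_jc_j}{g_j+c_j}\ge c_jm'.
\end{equation}
Take an unweighted path on $m$ nodes. Call its first $H$ nodes \emph{hubs}, and
split them into consecutive blocks of sizes $h_1,\dots,h_J$. Attach
$c_j$-petals to the hubs of block $j$, equally many to each hub, so that the
block has $n$ petal nodes in total. Attach $2r$ leaves, with unit weights, to
each of the other $m-H$ path nodes. Let $n\to\infty$ through admissible values,
with all other parameters fixed.

\textbf{Part B (the optima):} Pinning the whole path gives $\tau_\infty\le1$,
by (i). At the gain $g_j$, let $T$ consist of all hubs, one node in each of $M$
petals of block $j$, and one node in each of $2rh_j$ petals of every block
$i>j$. In each block, divide the chosen petals equally among the hubs. Then
$|T|\le H+M+2(J-1)r^J\le m$.

By (i), a chosen petal at a hub $s$ of block $i$ contributes at least
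$f_s^2\,g_jc_i/(g_j+c_i)$ to $\E(f)+g_j\|f\|_T^2$. The pin at $s$ contributes
$g_jf_s^2$. In every block $i$, these coefficients sum to at least $\Lambda_j$.
This follows from $h_i\ge rh_j$ if $i<j$, from \eqref{eq:Lambda} if $i=j$, and
from $c_i\ge g_j$ if $i>j$. Thus $\E(f)+g_j\|f\|_T^2\le1$ implies
\[
\sum_{i=1}^J\frac1{h_i}\sum_{s\text{ a hub of block }i}f_s^2\le\frac1{\Lambda_j}.
\]
Giving each petal node the value of its hub changes $f$ by at most $1$ in norm,
by (i). The $O(1)$ nodes outside the petals have values $O(1)$. Hence
$\|f\|\le\sqrt{n/\Lambda_j}+O(1)$, and
\begin{equation}\label{eq:opt}
\tau^\star(g_j)\le(1+o(1))\,n/\Lambda_j.
\end{equation}

\textbf{Part C (a fixed set):} Let $|P|\le m+k$. If $P$ misses a hub, take the
indicator of that hub and of its petals that contain no pin. It has energy
$O(1)$ and squared norm $\Omega(n)$, so
$\rho(P)\ge\tau(P,\infty)\ge r$ for large $n$. If $P$ misses another path node
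together with all its leaves, their indicator likewise gives $\rho(P)\ge r$.

In the remaining case, at least $m$ pins lie outside the petals. So the petals
of some block $j$ contain $p\le\lfloor k/J\rfloor$ pins. Let $f=1$ on the hubs
of this block, extend $f$ to their petals by (ii), and let $f=0$ elsewhere.
Then $\|f\|^2\ge n-O(1)$ and $\E(f)+g_j\|f\|_P^2\le pc_j+2+h_jg_j$. By
\eqref{eq:opt} and \eqref{eq:Lambda},
\[
\frac1{\rho(P)}\le(1+o(1))\frac{h_jg_j+pc_j+2}{\Lambda_j}
\le(1+o(1))\Big(\frac1r+\frac{\lfloor k/J\rfloor+2/c_1}{m'}\Big).
\]
All error terms are uniform in $P$. Let $n\to\infty$, and then $c_1\to\infty$.
\end{proof}

\section{Conclusions}

For connected undirected networks with a common pinning gain, we have
determined the worst-case cost of choosing the pins before the gain, against a
benchmark of $m\ge2$ pins. The answer is exact without spare pins and tight up
to constant factors for any number of them. It is asymptotically exact when the
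spares are a fixed fraction of $m$. The extremal networks are much larger than
$m$, and the loss on a particular grid may be far smaller. We have not
determined the exact loss for a single pin, where the argument of
Theorem~\ref{thm:exact} gives only the upper bound $(1+\sqrt5)/2$. It also
remains open here whether the factor $(1+m/k)^2$ in Theorem~\ref{thm:alg} can
be removed.

\begin{thebibliography}{99}
\bibitem{MTJB} S. Manaffam, M. K. Talebi, A. K. Jain, and A. Behal,
``Synchronization in networks of identical systems via pinning: Application to
distributed secondary control of microgrids,'' arXiv:1603.08844, 2016.
\bibitem{Sorrentino} F. Sorrentino, M. di Bernardo, F. Garofalo, and G. Chen,
``Pinning-controllability of complex networks,'' arXiv:cond-mat/0701073, 2007.
\bibitem{Zhou} M.-Y. Zhou, Z. Zhuo, H. Liao, Z.-Q. Fu, and S.-M. Cai,
``Enhancing speed of pinning synchronizability: Low-degree nodes with high
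feedback gains,'' arXiv:1511.02012, 2015.
\bibitem{Pirani} M. Pirani and S. Sundaram, ``On the smallest eigenvalue of
grounded Laplacian matrices,'' \emph{IEEE Trans. Autom. Control}, vol. 61,
2016.
\bibitem{LiuXu} H. Liu, X. Xu, J.-A. Lu, G. Chen, and Z. Zeng, ``Optimizing
pinning control of complex dynamical networks based on spectral properties of
grounded Laplacian matrices,'' arXiv:1804.10818, 2018.
\bibitem{Wang} R. Wang, X. Zhou, W. Li, and Z. Zhang, ``Maximizing the smallest
eigenvalue of grounded Laplacian matrix,'' arXiv:2110.12576, 2021.
\bibitem{LiuFan} Q. Liu, T. Fan, L. Pan, and L. L\"u, ``Revealing chaotic
dependence and degree-structure mechanisms in optimal pinning control of
complex networks,'' arXiv:2509.20788, 2025.
\bibitem{GoelEstrin} A. Goel and D. Estrin, ``Simultaneous optimization for
concave costs: Single sink aggregation or single source buy-at-bulk,''
\emph{Algorithmica}, vol. 43, 2005.
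\bibitem{Gupta} S. Gupta, J. Moondra, and M. Singh, ``Provably small portfolios
for multiobjective optimization with application to subsidized facility
location,'' arXiv:2510.20555, 2025.
\bibitem{BF} J. Beck and T. Fiala, ``Integer-making theorems,'' \emph{Discrete
Appl. Math.}, vol. 3, 1981.
\bibitem{DS} P. Diaconis and D. Stroock, ``Geometric bounds for eigenvalues of
Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 1, 1991.
\bibitem{Kahale} N. Kahale, ``A semidefinite bound for mixing rates of Markov
chains,'' \emph{Random Structures Algorithms}, vol. 11, 1997.
\bibitem{YB} P. Yalamanchili and A. Bhaskara, ``Edge augmentation to improve
algebraic connectivity,'' arXiv:2612.09517, 2026.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan
sparsifiers,'' \emph{SIAM J. Comput.}, vol. 41, 2012.
\end{thebibliography}
\end{document}
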